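\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{Linear Approximation of Matrix Optimal Mass Transport:\\
Localization, the Exponent $1/2$, and an Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\maketitle

\begin{abstract}
Scalar Wasserstein-1 transport on $N$ points can be solved within a factor
$O(\log N)$ by one fixed linear map from data to fluxes. We determine, up to
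logarithmic factors, the corresponding worst-case loss for discretized matrix
optimal mass transport (OMT) with $k\times k$ densities and nuclear norms.
First, for every connected pixel graph and every irreducible quantum gradient,
one suitably weighted Poisson equation yields a flux within
$O(\sqrt{k}\log^3(Nk))$ of optimal for all data. In particular, the distance
embeds into the trace class with this distortion. Next, the exponent $1/2$ is
optimal, even for nonlinear embeddings: every polyhedral normed space of
dimension $k-1$ appears isometrically at a single pixel for some quantum
gradient. Finally, given the weights, a first-order method reaches relative
accuracy $\varepsilon$ with $k/\varepsilon^2$ Poisson solves, up to factors
polylogarithmic in the problem size and regardless of conditioning.
\end{abstract}

\section{Introduction}
Much of the computational theory of Wasserstein-1 transport rests on one fact:
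the problem is almost linear. On any $N$-point metric space there is a linear
map that sends a difference of densities to a feasible flux whose cost is
within $O(\log N)$ of optimal \cite{Cha,FRT}. Such maps are called linear, or
oblivious, routings. They give the $L^1$ embeddings used in image retrieval
\cite{IT}, and they are the preconditioners behind fast first-order solvers
\cite{She}.

Chen, Georgiou, Ning, and Tannenbaum \cite{CGNT} extended Wasserstein-1
transport to matrix-valued densities, using commutators with Hermitian matrices
$\vL=(L_1,\dots,L_\ell)$ as a gradient. Ryu, Chen, Li, and Osher \cite{RCLO}
developed vector and matrix-OMT side by side. They obtained the same duality
theory and the same algorithm for both, and they left the choice of $\vL$ open.
It is natural to ask whether the analogy extends to approximate linearity, and
how much depends on $\vL$.

However, the scalar arguments use paths, balls, and random trees, and a quantum
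gradient supplies none of these. Even at one pixel, the general
Kadec--Snobar theorem \cite{KS} only gives a routing that loses a factor $k$,
whereas vector-OMT with $k$ channels loses $O(\log k)$. We know of no earlier
result that locates matrix-OMT between the two. We show that for the nuclear
norms of \cite{RCLO} the worst-case loss is $\sqrt k$, up to logarithms.

Our first contribution is the upper bound. After the edges of the pixel graph
and the commutators are given suitable scalar weights, the least-squares flux
is within $O(\sqrt k\log^3(Nk))$ of optimal for all data. The bound does not
depend on the number of matrices $L_s$ or on their conditioning. The main step
is a noncommutative version of the localization of electrical flows.

Our second contribution is a matching lower bound. As $\vL$ varies, matrix-OMT
at one pixel contains every polyhedral normed space of dimension $k-1$. So a
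loss of order $\sqrt k$ can be unavoidable, even for nonlinear embeddings into
the trace class. For routings, a loss of order $k^{1/4}$ already occurs with
$\ell=2$, the number of matrices used in the experiments of \cite{RCLO}.

Our third contribution is a preconditioned first-order method. Given the
weights, its iteration count is polylogarithmic in the size of the grid and
does not involve the spectrum of the quantum Laplacian.

Several ideas come from the commutative literature. Localization on graphs is
due to Schild, Rao, and Srivastava \cite{SRS}, and Goranci et al.\ \cite{GHRSS}
used it to build routings from electrical flows. A single electrical network
suffices on graphs \cite{SER}. The use of heat-kernel entropy for localization
follows Gurel-Gurevich, Nachmias, and Sachdeva \cite{GNS}, and the use of an
obstacle problem to bound a Riesz transform follows Ouyang, Spector, and
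Stockdale \cite{OSS}. We prove the matrix versions that we need. The step
particular to matrices is the summation over time scales in
Section~\ref{ss:sum}, which has to retain cancellation between scales.

Section~\ref{sec:scalar} reviews the scalar and vector cases.
Section~\ref{sec:matrix} sets up the matrix problem and states the results.
Sections~\ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds,
and Section~\ref{sec:alg} presents the algorithm. Throughout, $c$ and $C$ are
positive absolute constants.

\section{Scalar and vector optimal mass transport}\label{sec:scalar}
Consider a connected graph with $N$ nodes and edge lengths $h_e$. For a
function $f$ on the nodes with sum zero, write $S(f)$ for the minimum of
$\sum_e h_e|u_e|$ over fluxes $u$ with divergence $f$. On a tree the flux is
unique and linear in $f$. Averaging over the random trees of \cite{FRT} gives,
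on any graph, a flux that is linear in $f$ and costs $O(\log N)S(f)$.

Such a flux embeds the transport distance into $L^1$. On the $n\times n$ grid,
every $L^1$ embedding has distortion $\Omega(\sqrt{\log n})$ by \cite{NS}, and
in fact $\Omega(\log n)$ by \cite{GO}. So the logarithm is needed.

Discretized vector-OMT with $k$ channels and $\ell^1$ norms is scalar transport
on the product of the pixel graph and the channel graph. It therefore has a
linear routing that loses $O(\log(Nk))$, for every channel graph.

\section{Matrix optimal mass transport}\label{sec:matrix}
Let $k\ge2$. Write $\cH$ for the $k\times k$ Hermitian matrices, and write
$\|\cdot\|_\nuc$, $\|\cdot\|_F$, and $\|\cdot\|_\op$ for the nuclear,
Frobenius, and operator norms.

\subsection{Gradient and divergence}
Let $V$ be the set of $N\ge1$ pixels of a connected graph with positive edge
lengths, let $\alpha>0$, and let $\vL\in\cH^\ell$. As in \cite{RCLO}, we always
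assume that $\vL$ is \emph{irreducible}, i.e., only multiples of $I$ commute
with every $L_s$.

A \emph{link} is either an edge $e=(x,y)$ of the graph, with endpoints $x$ and
$y$, or a pair $e=(x,s)$, with the single endpoint $x$. Write $E$ for the set
of links. For $\Phi:V\to\mC^{k\times k}$ define
\[
\nabla_{(x,y)}\Phi=\frac{\Phi(y)-\Phi(x)}{h_{(x,y)}},\qquad
\nabla_{(x,s)}\Phi=\frac{i}{\alpha}\,[L_s,\Phi(x)].
\]
A \emph{flux} is a family $W\in\cH^E$. Its cost and its (negative) divergence
$\partial W:V\to\cH$ are defined by
\[
\|W\|=\sum_{e}\|W_e\|_\nuc,\qquad
\sum_{x}\tr\big(\partial W(x)\,\Phi(x)\big)=\sum_e\tr(W_e\nabla_e\Phi)
\quad\text{for all }\Phi.
\]
A \emph{demand} is a function $f:V\to\cH$ with $\sum_x\tr f(x)=0$. The kernel
of $\nabla$ consists of the constant multiples of $I$, so the range of
$\partial$ is the space of demands. Define
\begin{equation}\label{momt}
M(f)=\left(\begin{array}{ll}
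\underset{W}{\text{minimize}}&\|W\|\\
\text{subject to}&\partial W=f
\end{array}\right).
\end{equation}
A \emph{density} is a positive semidefinite $\Lambda:V\to\cH$ of total trace
one, and the matrix-OMT distance is $M(\Lambda^1-\Lambda^0)$. On a grid, this
is the discretized problem of \cite{RCLO} with the norm $\|\cdot\|_{1,\nuc}$ on
both fluxes. We have only multiplied their skew-Hermitian flux by $\pm i\alpha$.

\subsection{Linear routings}
A \emph{linear routing} is a real-linear map $R$ from demands to fluxes with
$\partial Rf=f$. Its \emph{ratio} is
\[
\kappa(R)=\max_{f\ne0}\frac{\|Rf\|}{M(f)}.
\]
For a link $e$ and a unit vector $\psi\in\mC^k$, write $W^{e,\psi}$ for the
flux that equals $\psi\psi^*$ on $e$ and vanishes elsewhere. By the spectral
theorem, the unit ball of fluxes is the convex hull of the $\pm W^{e,\psi}$.
Hence
\begin{equation}\label{extreme}
\kappa(R)=\max_{\|W\|\le 1}\|R\partial W\|=\max_{e,\psi}\|R\partial W^{e,\psi}\|.
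\end{equation}

Given weights $w_e>0$, the \emph{least-squares routing} $R_wf$ is the minimizer
of $\sum_e\|W_e\|_F^2/w_e$ subject to $\partial W=f$. Equivalently,
\begin{equation}\label{poisson}
(R_wf)_e=w_e\nabla_e\Phi,\qquad\text{where}\quad\partial(w\nabla\Phi)=f.
\end{equation}
So evaluating $R_w$ amounts to solving one Poisson equation.

\subsection{Theoretical properties}
Write $D=4Nk$, and write $S_1$ for the space of trace class operators on
$\ell^2$.

\begin{theorem}\label{thm:upper}
For every connected graph, every $\alpha>0$, and every irreducible $\vL$, there
are weights $w$ such that
\[
M(f)\le\|R_wf\|\le C\sqrt k\,(\log D)^3\,M(f)\qquad\text{for all demands }f.
\]
In particular, the densities with the distance $M$ embed affinely into $S_1$
with distortion at most $C\sqrt k(\log D)^3$.
\end{theorem}

This follows from a localization theorem for general weights. Write
$m_x=\sum_{e\ni x}w_e$ for the total weight of the links with endpoint $x$.

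\begin{theorem}\label{thm:local}
Assume $w_e>0$, $\sum_ew_e=1$, and $m_x\ge1/(2N)$ for all $x$. Then there are
positive semidefinite $G_e\in\cH$ such that $\sum_ew_e\tr G_e\le k\log D$ and
\[
\|R_w\partial W^{e,\psi}\|\le C(\log D)^{5/2}\,(\psi^*G_e\psi)^{1/2}
\]
for every link $e$ and every unit vector $\psi$.
\end{theorem}

If $e$ is drawn from $w$ and $\psi$ is independent and uniform, the expected
cost is thus $O((\log D)^3)$. The factor $\sqrt k$ comes from exceptional
directions $\psi$. The next theorem shows that it cannot be avoided.

\begin{theorem}\label{thm:lower}
Fix any connected graph, any $\alpha>0$, and any $k\ge2$. Each of the following
holds for a suitable irreducible $\vL$.
\begin{enumerate}
\item[(a)] Given a real normed space $Z$ of dimension $k-1$ with a polyhedral
unit ball, some ball of $Z$ embeds affinely and isometrically into the
densities.
\item[(b)] Every embedding of the densities into $S_1$, affine or not, has
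distortion at least $c\sqrt k$.
\item[(c)] We have $\ell=2k$, and every linear routing has ratio at least
$\sqrt{k-1}/3$.
\item[(d)] If $k=2q^2$ for an integer $q\ge2$, we have $\ell=2$, and every
linear routing has ratio at least $\sqrt{q-1}/4$.
\end{enumerate}
\end{theorem}

Some dependence on $N$ is also necessary in Theorem~\ref{thm:upper}. Applying a
routing to $f_0I/k$, with $f_0$ scalar, and taking traces on the edges gives a
scalar routing with no larger ratio. So the lower bounds of
Section~\ref{sec:scalar} apply.

\section{Localization proof}\label{sec:upper}
Until Section~\ref{ss:weights}, fix weights as in Theorem~\ref{thm:local}. We
split the solution operator of \eqref{poisson} into two square roots.
Section~\ref{ss:riesz} bounds the half that produces the flux.
Sections~\ref{ss:entropy}--\ref{ss:sum} bound the half that acts on the demand.

\subsection{Spaces and operators}
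Let $\cA$ be the algebra of functions $V\to\mC^{k\times k}$, with the trace and
norms
\[
\tau(X)=\sum_xm_x\tr X(x),\qquad\|X\|_p=\tau(|X|^p)^{1/p}.
\]
Then $k\le\tau(1)\le2k$ and $\|XY\|_1\le\|X\|_2\|Y\|_2$. A \emph{state} is an
element $\rho\ge0$ with $\tau(\rho)=1$. Every state satisfies $\rho\le2N$.

Define the Laplacian $\cL$ and the energy $\cE$ by
\[
\tau(X^*\cL Y)=\sum_ew_e\tr\big((\nabla_eX)^*\nabla_eY\big),\qquad
\cE(X)=\tau(X^*\cL X).
\]
The kernel of $\cL$ is $\mC1$. Negative powers of $\cL$ are taken to vanish on
it. If $f$ is a demand and $b(x)=f(x)/m_x$, then
$(R_wf)_e=w_e\nabla_e\cL^{-1}b$.

A direct computation gives $-\cL X=\Psi(X)-\frac12(\Psi(1)X+X\Psi(1))$, where
\[
\Psi(X)(x)=\frac1{m_x}\Big(\sum_{e\text{ joins }x,y}\frac{w_e}{h_e^2}X(y)
+\frac{2}{\alpha^2}\sum_sw_{(x,s)}L_sX(x)L_s\Big)
\]
is completely positive. By the Trotter formula, $P_t=e^{-t\cL}$ is completely
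positive. It is also unital and self-adjoint for $\tau$, so it preserves $\tau$.

\subsection{The Riesz transform}\label{ss:riesz}
On a graph, the gradient of a function with small support has small support.
Here we use instead that the gradient of a low-rank matrix has low rank.

\begin{lemma}\label{lem:riesz}
For Hermitian $X\in\cA$,
\[
\sum_ew_e\|\nabla_e\cL^{-1/2}X\|_\nuc\le5(\log D)\|X\|_1 .
\]
\end{lemma}

\begin{proof}
By splitting $X$ into positive and negative parts, we may assume that $X=\rho$
is a state. Let
\[
n(\lambda)=\sum_ew_e\,\#\{\text{singular values of }\nabla_e\cL^{-1/2}\rho
\text{ that exceed }\lambda\}.
\]
We claim that $n(\lambda)\le3/\lambda$. Since $n(\lambda)\le k\le\tau(1)$, we
may assume $\lambda\tau(1)>1$.

Write $A=\cL^{1/2}=(2\sqrt\pi)^{-1}\int_0^\infty(\id-P_t)\,t^{-3/2}dt$.
Positivity of $P_t$ gives
\begin{equation}\label{markov}
\tau(vAu)\le0\qquad\text{whenever }u,v\ge0\text{ and }uv=0 .
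\end{equation}
Minimize $\frac12\tau(uAu)+\tau((\lambda-\rho)u)$ over $u\ge0$. A minimizer
exists. Indeed, the quadratic term is coercive on the orthogonal complement of
$1$, while the component of $u$ along $1$ is nonnegative and has the positive
coefficient $\lambda\tau(1)-1$. Put $\mu=\rho-Au$. The optimality conditions
are $\lambda-\mu\ge0$ and $\tau((\lambda-\mu)u)=0$, so $\mu u=\lambda u$.

The range of $u$ thus lies in the $\lambda$-eigenspace of $\mu$. Hence the
negative part $\mu_-$ satisfies $\mu_-u=0$, and \eqref{markov} gives
\[
-\tau(\mu_-^2)=\tau(\mu_-\mu)=\tau(\mu_-\rho)-\tau(\mu_-Au)\ge0 .
\]
So $0\le\mu\le\lambda$ and $\tau(\mu)=1$. It follows that
$\sum_xm_x\rank u(x)\le1/\lambda$ and $\tau(\mu^2)\le\lambda$.

Now $\nabla_eA^{-1}\rho=\nabla_eu+\nabla_eA^{-1}\mu$, and
\[
\sum_ew_e\rank\nabla_eu\le2\sum_xm_x\rank u(x)\le\frac2\lambda,\qquad
\sum_ew_e\|\nabla_eA^{-1}\mu\|_F^2\le\tau(\mu^2)\le\lambda .
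\]
A sum $B+B'$ has at most $\rank B+\|B'\|_F^2/\lambda^2$ singular values above
$\lambda$. This proves the claim.

We also have $n(\lambda)\le k$ and
$n(\lambda)\le\tau(\rho^2)/\lambda^2\le2N/\lambda^2$. Splitting the integral at
$1/k$ and $2N$ gives
$\int_0^\infty n(\lambda)\,d\lambda\le2+3\log(2Nk)\le5\log D$.
\end{proof}

\subsection{Entropy}\label{ss:entropy}
\begin{lemma}\label{lem:entropy}
Let $\rho$ be a state, $\sigma_t=P_t\rho$, $s_t=\sigma_t^{1/2}$, and
$H(t)=\tau(\sigma_t\log\sigma_t)$. Then $H$ is nonincreasing,
$H(0)-H(t)\le\log D$, and
\[
\int_0^\infty\cE(s_t)\,dt\le\frac{\log D}{4},\qquad
\|s_t-s_{t'}\|_2^2\le H(t)-H(t')\quad\text{for }t\le t'.
\]
\end{lemma}

\begin{proof}
By approximation we may assume $\rho>0$. For positive numbers $a,b$,
\begin{equation}\label{scalar}
(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2,\qquad
a\log\frac ab-a+b\ge(\sqrt a-\sqrt b)^2 .
\end{equation}
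Expand in eigenbases of $\sigma_t$ at the endpoints of a link $e$. For real
functions $\varphi,\chi$ this gives
\[
\tr\big(\nabla_e\varphi(\sigma_t)\,\nabla_e\chi(\sigma_t)\big)
=\sum_{i,j}\gamma_{ij}\,(\varphi(a_i)-\varphi(b_j))(\chi(a_i)-\chi(b_j)),
\]
where $a_i,b_j$ are eigenvalues and the $\gamma_{ij}\ge0$ do not depend on
$\varphi,\chi$. So the first inequality in \eqref{scalar} yields
\begin{equation}\label{dissipation}
-H'(t)=\sum_ew_e\tr(\nabla_e\sigma_t\,\nabla_e\log\sigma_t)\ge4\cE(s_t).
\end{equation}
We have $H(0)\le\log(2N)$, and $H(t)\ge-\log\tau(1)\ge-\log(2k)$ by Jensen's
inequality. This proves all but the last assertion.

For the last one we use the entropy gain argument of \cite{BDW}. Let
$P=P_{(t'-t)/2}$. Since the logarithm is operator concave and $P$ is unital and
positive, $\log\sigma_{t'}\ge P(\log P\sigma_t)$. Therefore
\[
\tau(\sigma_t\log\sigma_{t'})\ge H\big((t+t')/2\big)\ge H(t').
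\]
The second inequality in \eqref{scalar}, again in eigenbases, gives
\[
\|s_t-s_{t'}\|_2^2\le\tau\big(\sigma_t(\log\sigma_t-\log\sigma_{t'})\big)
\le H(t)-H(t').\qedhere
\]
\end{proof}

The heat flow almost commutes with multiplication by an element of small energy.

\begin{lemma}\label{lem:module}
For $g\in\cA$ and Hermitian $s\in\cA$,
\[
\|P_t(gs)-P_t(g)s\|_1\le\|g\|_2\,(2t\,\cE(s))^{1/2}.
\]
\end{lemma}

\begin{proof}
By complete positivity,
$\langle a\otimes b,a'\otimes b'\rangle=\tau(b^*P_t(a^*a')b')$ is a positive
semidefinite form on $\cA\otimes\cA$. For a contraction $X\in\cA$,
\[
\tau\big(X(P_t(gs)-P_t(g)s)\big)=\langle g^*\otimes X^*,\ s\otimes1-1\otimes s\rangle .
\]
The first vector has squared length $\tau(XP_t(gg^*)X^*)\le\|g\|_2^2$. The
second has squared length $2\tau(s(s-P_ts))\le2t\,\cE(s)$. Apply the
Cauchy--Schwarz inequality and maximize over $X$.
\end{proof}

\subsection{Factoring a diffused demand}
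Given a link $e$ and a unit vector $\psi$, define a Hermitian $b\in\cA$ and a
state $\rho$ by
\begin{equation}\label{brho}
\tau(b\Phi)=\psi^*(\nabla_e\Phi)\psi,\qquad
\tau(\rho\Phi)=\operatorname*{avg}_{x\in e}\psi^*\Phi(x)\psi\qquad(\Phi\in\cA),
\end{equation}
where the average is over the endpoints of $e$. Thus
$b(x)=\partial W^{e,\psi}(x)/m_x$ and $\tau(b)=0$. Let $s_t=(P_t\rho)^{1/2}$.

\begin{lemma}\label{lem:factor}
There are positive semidefinite $G_e\in\cH$ with
$\sum_ew_e\tr G_e\le k\log D$ and the following property. For every $e$ and
$\psi$ there is a measurable family $g_t\in\cA$ such that
\[
P_tb=g_ts_t+s_tg_t^*,\qquad\int_0^\infty\|g_t\|_2^2\,dt\le\psi^*G_e\psi .
\]
\end{lemma}

\begin{proof}
Write $\tilde\Phi=1\otimes\Phi^T$, and let $K_t\in\cA\otimes\cA$ be the Choi
matrix of $P_t$, defined by
\[
P_t\Phi=(\id\otimes\tau)(K_t\tilde\Phi).
\]
Complete positivity gives $K_t\ge0$. Moreover $K_t=(P_t\otimes\id)K_0$, where
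$K_0(x,z)=\delta_{xz}m_x^{-1}\sum_{i,j}E_{ij}\otimes E_{ij}$ and $E_{ij}$ are
the matrix units. In particular $K_0\le2Nk$ and
$(\tau\otimes\tau)(K_t)=\tau(1)$.

Let $S_t=K_t^{1/2}$, let $\nabla_e$ act on the first factor, and put
\[
\Gamma_e(t)=(\id\otimes\tau)\big((\nabla_eS_t)^2\big)\ge0,\qquad
G_e=\int_0^\infty\Gamma_e(t)\,dt .
\]
The computation \eqref{dissipation} applies to $K_t+\eta$ for any $\eta>0$. The
entropy $(\tau\otimes\tau)(K_t\log K_t)$ is at most $\tau(1)\log(2Nk)$ at
$t=0$, and it is always at least $-\tau(1)\log\tau(1)$. Letting $\eta\to0$, we
get
\[
4\sum_ew_e\tr G_e\le\tau(1)\log\big(2Nk\,\tau(1)\big)\le2k\log(4Nk^2)\le4k\log D.
\]

Now fix $t$, $e$, and $\psi$. Write $\Tr=\tr\otimes\tau$ on
$\mC^{k\times k}\otimes\cA$, and $|\cdot|$ for the associated Hilbert norm. Let
$\pi=\psi\psi^*\otimes1$ and $\bar S=\operatorname{avg}_{x\in e}S_t(x,\cdot)$.
Both kinds of link obey the product rule
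\[
\nabla_eK_t=(\nabla_eS_t)\bar S+\bar S(\nabla_eS_t).
\]
The projection $\pi$ commutes with $\tilde\Phi$. So for Hermitian $\Phi$,
\[
\tau\big((P_tb)\Phi\big)=\Tr\big(\pi(\nabla_eK_t)\tilde\Phi\big)
=2\operatorname{Re}\Tr\big(\pi(\nabla_eS_t)\cdot\bar S\tilde\Phi\pi\big).
\]
Here $|\pi\nabla_eS_t|^2=\psi^*\Gamma_e(t)\psi$, and by convexity
\[
|\bar S\tilde\Phi\pi|^2
\le\operatorname*{avg}_{x\in e}\Tr\big(\pi K_t(x,\cdot)\tilde\Phi^2\big)
=\tau\big(\rho P_t(\Phi^2)\big)=\|s_t\Phi\|_2^2 .
\]
Therefore $|\tau((P_tb)\Phi)|\le2(\psi^*\Gamma_e(t)\psi)^{1/2}\|s_t\Phi\|_2$.
View $\cA$ as a real Hilbert space. The Riesz representation theorem gives
$g_t$ with $\|g_t\|_2^2\le\psi^*\Gamma_e(t)\psi$ and
\[
\tau\big((P_tb)\Phi\big)=2\operatorname{Re}\tau(g_ts_t\Phi)
=\tau\big((g_ts_t+s_tg_t^*)\Phi\big)
\]
for all Hermitian $\Phi$. The solution of least norm is measurable in $t$.
\end{proof}

\subsection{Summing over time scales}\label{ss:sum}
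The eigenvalues of $\cL$ may be spread over a number of scales that is
polynomial in $k$. The triangle inequality over scales would then lose a power
of $k$. We use instead that different scales are nearly orthogonal, and that
$s_t$ can move only when the entropy drops.

\begin{lemma}\label{lem:sum}
For $b$ as in \eqref{brho},
\[
\|\cL^{-1/2}b\|_1\le C(\log D)^{3/2}(\psi^*G_e\psi)^{1/2}.
\]
\end{lemma}

\begin{proof}
Take $g_t$ from Lemma~\ref{lem:factor}, and write
$a^2=\int_0^\infty\|g_t\|_2^2\,dt$ and $Q_t=P_t-P_{2t}$. For $\lambda>0$,
\[
\int_0^\infty(e^{-2t\lambda}-e^{-3t\lambda})\frac{dt}{\sqrt t}
=\sqrt\pi\,(2^{-1/2}-3^{-1/2})\,\lambda^{-1/2}.
\]
So $\cL^{-1/2}b$ is an absolute constant times $Y+Y^*$, where
\[
Y=\int_0^\infty Q_t(g_ts_t)\frac{dt}{\sqrt t}.
\]
Put $\beta_t=t^{-1/2}Q_tg_t$. Lemmas~\ref{lem:module} and \ref{lem:entropy} give
\begin{equation}\label{pullout}
\Big\|Y-\int_0^\infty\beta_ts_t\,dt\Big\|_1
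\le4\int_0^\infty\|g_t\|_2\,\cE(s_t)^{1/2}dt\le2a\sqrt{\log D}.
\end{equation}

For $\lambda>0$ we have
$\int_0^\infty(e^{-t\lambda}-e^{-2t\lambda})^2\,dt/t=\log(9/8)<1$. The
Cauchy--Schwarz inequality in each eigenspace of $\cL$ thus gives, for every
interval $J$,
\begin{equation}\label{ortho}
\Big\|\int_J\beta_t\,dt\Big\|_2^2\le\int_J\|g_t\|_2^2\,dt .
\end{equation}
Since $\cL$ has at most $Nk^2$ eigenvalues, we also have the crude bound
\begin{equation}\label{crude}
\int_0^\infty\|\beta_t\|_2\,dt
\le a\Big(\int_0^\infty\|Q_t\|_{2\to2}^2\frac{dt}t\Big)^{1/2}\le a\sqrt{Nk^2}\le aD .
\end{equation}

We finish with Rademacher--Menshov chaining, using entropy as the clock. For
$j\ge0$, divide $[0,\log D]$ dyadically into $2^j$ equal intervals. Their
nonempty preimages under $t\mapsto H(0)-H(t)$ partition $[0,\infty)$ into at
most $2^j$ intervals, and these partitions are nested. On each interval of the
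$j$th partition, let $s^{(j)}_t$ be the value of $s$ at one fixed point of that
interval. By Lemma~\ref{lem:entropy},
\[
\|s_t-s_t^{(j)}\|_2^2\le2^{-j}\log D,\qquad
\|s_t^{(j)}-s_t^{(j-1)}\|_2^2\le2^{1-j}\log D .
\]

The function $s^{(0)}$ is constant with $\|s^{(0)}\|_2=1$, so
$\|\int\beta_ts^{(0)}_tdt\|_1\le a$ by \eqref{ortho}. For $j\ge1$, the
difference $s^{(j)}-s^{(j-1)}$ is constant on each interval $J$ of the $j$th
partition. Hence
\[
\Big\|\int_0^\infty\beta_t\big(s^{(j)}_t-s^{(j-1)}_t\big)dt\Big\|_1
\le(2^{1-j}\log D)^{1/2}\sum_J\Big(\int_J\|g_t\|_2^2\,dt\Big)^{1/2}
\le a\sqrt{2\log D}.
\]
For $j_0=\lceil2\log_2D\rceil$, the bound \eqref{crude} gives
$\|\int\beta_t(s_t-s_t^{(j_0)})\,dt\|_1\le a\sqrt{\log D}$. Adding these
$j_0+2$ bounds to \eqref{pullout} yields $\|Y\|_1\le Ca(\log D)^{3/2}$.
\end{proof}

Theorem~\ref{thm:local} now follows from Lemmas~\ref{lem:riesz} and
\ref{lem:sum}, because
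\[
\|R_w\partial W^{e,\psi}\|=\sum_{e'}w_{e'}\|\nabla_{e'}\cL^{-1}b\|_\nuc
\le5(\log D)\|\cL^{-1/2}b\|_1\le C(\log D)^{5/2}(\psi^*G_e\psi)^{1/2}.
\]

\subsection{Choosing the weights}\label{ss:weights}
We now prove Theorem~\ref{thm:upper}. Let $d_x$ be the number of links with
endpoint $x$, and let $\nu_e=N^{-1}\sum_{x\in e}1/d_x$. Then $\nu$ is a
positive probability vector with $\sum_{e\ni x}\nu_e\ge1/N$. So
Theorem~\ref{thm:local} applies to every $w$ in the compact convex set
\[
\mathcal W=\Big\{w\ \Big|\ \sum_ew_e=1,\ w\ge\nu/2\Big\}.
\]
The function $F_e(w)=1+\max_\psi\|R_w\partial W^{e,\psi}\|$ is continuous on
$\mathcal W$. Since $\psi^*G_e\psi\le\tr G_e$, Theorem~\ref{thm:local} and the
Cauchy--Schwarz inequality give
\[
\bar F(w):=\sum_ew_eF_e(w)\le C\sqrt k(\log D)^3\qquad\text{for all }w\in\mathcal W.
\]
The map
\[
w\mapsto\Big(\frac{\nu_e}2+\frac{w_eF_e(w)}{2\bar F(w)}\Big)_{e\in E}
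\]
sends $\mathcal W$ continuously into itself, so it has a fixed point $w$ by
Brouwer's theorem. At this point $F_e(w)\le2\bar F(w)$ for every $e$, and
\eqref{extreme} gives the bound on $\kappa(R_w)$.

For the embedding, fix a density $\Lambda^0$ and map $\Lambda$ to the
block-diagonal matrix with blocks $(R_w(\Lambda-\Lambda^0))_e$. This completes
the proof of Theorem~\ref{thm:upper}.

\section{Lower bound proof}\label{sec:lower}
For traceless $\rho\in\cH$, write
\begin{align*}
\|\rho\|_\vL&=\min\Big\{\sum_s\|W_s\|_\nuc\ \Big|\ \sum_si[W_s,L_s]=\rho\Big\}\\
&=\max\big\{\tr(\rho X)\ \big|\ X\in\cH,\ \|[L_s,X]\|_\op\le1\text{ for all }s\big\}.
\end{align*}
This is \eqref{momt} with one pixel and $\alpha=1$.

It suffices to prove Theorem~\ref{thm:lower} in this case. Indeed, let $f$
equal $\rho$ at one pixel and vanish elsewhere. If $\partial W=f$, then
$W_s=\alpha^{-1}\sum_xW_{(x,s)}$ is a one-pixel flux for $\rho$. Hence
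$M(f)=\alpha\|\rho\|_\vL$, and every linear routing induces a one-pixel routing
with no larger ratio.

We write $A_1$ for the diagonal matrix with entries $1,2,3,\dots$ and $A_2$ for
the all-ones matrix. In every size, the pair $(A_1,A_2)$ is irreducible.

\subsection{Universality}
Let $n=k-1$ and $\mC^k=\mC^n\oplus\mC v$, with $v$ a unit vector. Write the
polyhedral norm of $Z=\mR^n$ as
\[
\|z\|_Z=\min\Big\{\sum_s|t_s|\ \Big|\ z=\sum_st_sa_s\Big\},
\]
where finitely many nonzero vectors $a_s$ span $\mR^n$. Let $\hat a_s$ be the
Euclidean unit vector in the direction of $a_s$. Let $\vL$ consist of the
rank-one matrices $L_s=a_s\hat a_s^*$ together with $\delta A_1$ and
$\delta A_2$, where $\delta>0$ is small. Define $\iota(z)=zv^*+vz^*$. We claim
\begin{equation}\label{isometry}
\|\iota(z)\|_\vL=2\|z\|_Z\qquad\text{for all }z\in\mR^n .
\end{equation}

If $z=\sum_st_sa_s$, take $W_s=it_s(\hat a_sv^*-v\hat a_s^*)$. Then
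$i[W_s,L_s]=\iota(t_sa_s)$ and $\|W_s\|_\nuc=2|t_s|$. This proves ``$\le$''.

Conversely, let $\xi\in\mR^n$ satisfy $|a_s^*\xi|\le1$ for all $s$. Then
$\|[L_s,\iota(\xi)]\|_\op=|a_s^*\xi|\le1$. Such $\xi$ form a bounded set, so
for small $\delta$ we also have $\|[\delta A_j,\iota(\xi)]\|_\op\le1$. Hence
$\|\iota(z)\|_\vL\ge\tr(\iota(z)\iota(\xi))=2\xi^*z$. Maximizing over $\xi$
proves \eqref{isometry}. Since $I/k+\iota(z)/2$ is a density for small $z$,
part (a) follows.

For (b), take $Z=\ell_\infty^n$. An embedding of the densities with distortion
$K$ restricts to an embedding of a ball of $Z$. The space $S_1$ is a separable
dual, so Lipschitz maps from open subsets of $\mR^n$ into it are differentiable
almost everywhere \cite{BL}. After scaling, the derivative at one point is a
linear map $T$ with $\|z\|_\infty\le\|Tz\|_\nuc\le K\|z\|_\infty$. Moreover,
$S_1$ has cotype $2$ \cite{TJ}: for independent random signs and any
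$X_j\in S_1$,
\[
\mathbb E\Big\|\sum_j\pm X_j\Big\|_\nuc\ge c\Big(\sum_j\|X_j\|_\nuc^2\Big)^{1/2}.
\]
Taking the $X_j$ to be the images under $T$ of the standard basis gives
$K\ge c\sqrt n$.

\subsection{Gradients with $2k$ matrices}
Let $U$ be the Hartley matrix,
$U_{jl}=n^{-1/2}(\cos(2\pi jl/n)+\sin(2\pi jl/n))$. It is orthogonal, and its
entries are at most $\sqrt{2/n}$ in absolute value. Let the $a_s$ be the
standard basis vectors $\mathbf e_j$ and the columns $\mathbf u_j$ of $U$. Then
$\ell=2n+2=2k$.

Let $R$ be a linear routing with ratio $\kappa$, and let $W=R\iota(z)$. Apply
the identity $\partial W=\iota(z)$ to $v$ and take the real part of the first
$n$ coordinates. Since $L_sv=0$, we get
\[
z=\sum_st_s(z)a_s+Bz,\qquad t_s(z)=\operatorname{Re}(-i\hat a_s^*W_sv),
\]
where the linear map $B$ comes from $\delta A_1$ and $\delta A_2$. As $W_s$ is
Hermitian and $\hat a_s\perp v$, we have $|t_s(z)|\le\|W_s\|_\nuc/2$. So
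\eqref{isometry} gives
\[
\sum_s|t_s(z)|\le\kappa\|z\|_Z,\qquad|\tr B|\le C_k\delta\kappa,
\]
with $C_k$ depending only on $k$.

Split $t=(t',t'')$ according to the two bases, so that $\id=t'+Ut''+B$. Compute
each trace in the other basis. Since $\|\mathbf e_j\|_Z\le1$ and
$\|\mathbf u_j\|_Z\le1$,
\[
\tr t'=\sum_j\mathbf u_j^*\,t'(\mathbf u_j)\le\sqrt{2n}\,\kappa,\qquad
\tr(Ut'')=\sum_j\mathbf e_j^*\,Ut''(\mathbf e_j)\le\sqrt{2n}\,\kappa .
\]
Thus $n\le(2\sqrt{2n}+C_k\delta)\kappa\le3\sqrt n\,\kappa$ for small $\delta$.
This proves (c).

\subsection{Gradients with two matrices}
Two matrices can simulate any number of them. Let $\vL=(L_1,\dots,L_\ell)$ be
irreducible on $\mC^q$. On $\mC^q\otimes\mC^\ell$ define
\[
B=\sum_sL_s\otimes E_{ss},\qquad
\vL'=\big(B+T\,I\otimes A_1,\ \ T\,I\otimes A_2\big),
\]
where $T$ is large. Write $\tr_2$ for the partial trace over $\mC^\ell$. Below,
implied constants depend only on $\vL$.

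Let $g$ be a traceless Hermitian matrix on $\mC^q\otimes\mC^\ell$, and let
$(W_s)$ be an optimal $\vL$-flux for $\tr_2g$. The matrix
$\hat W=\sum_sW_s\otimes E_{ss}$ commutes with $I\otimes A_1$, and
$g-i[\hat W,B]$ has zero partial trace. The latter is therefore orthogonal to
the commutant of $I\otimes A_1$ and $I\otimes A_2$. So it equals
$\sum_{j=1}^2i[V_j,I\otimes A_j]$ for some Hermitian $V_j=O(\|g\|_F)$.

The $\vL'$-flux $(\hat W+V_1/T,\ V_2/T)$ has divergence $g+i[V_1,B]/T$. For
large $T$, repeating the construction on the error gives a convergent series.
So every $g$ is a divergence, which means that $\vL'$ is irreducible, and
\begin{equation}\label{simulate}
\|g\|_{\vL'}\le\|\tr_2g\|_\vL+O(\|g\|_F/T).
\end{equation}

Conversely, let $(W^1,W^2)$ be any $\vL'$-flux for $g$. Commutators with
$I\otimes A_j$ have zero partial trace. So the diagonal blocks of $W^1$ form an
$\vL$-flux for $\tr_2g$, of cost at most $\|W^1\|_\nuc$. Apply this and
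\eqref{simulate} to $g=\rho\otimes I/\ell$. A linear routing for $\vL'$ with
ratio $\kappa$ then gives one for $\vL$ with ratio at most $(1+O(1/T))\kappa$.

Take for $\vL$ the example from (c) in dimension $q$. Then $\vL'$ acts in
dimension $2q^2$, and (d) follows for large $T$. This completes the proof of
Theorem~\ref{thm:lower}.

\section{Algorithm}\label{sec:alg}
As in Sherman's scalar method \cite{She}, a linear routing serves as a
preconditioner. Suppose we are given weights $w$ and a number
$\kappa\ge\kappa(R_w)$. Write $\Pi=\id-R_w\partial$. The flux $R_wf+\Pi W$ is
feasible for every $W$, and it equals $W$ when $W$ is feasible. So for any
$r\ge M(f)$,
\[
M(f)=\min_{\|W\|\le r}\|R_wf+\Pi W\|,
\]
and the objective is $2\kappa$-Lipschitz for $\|\cdot\|$. We minimize it by
mirror descent. Write $n=2k|E|$.

\begin{tabbing}
aaaa\=aaa\=aaa\=\kill
\rule{\linewidth}{0.8pt}\\
{\large\bf Preconditioned First-order Method for M-OMT}\\
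\>\textbf{Input}: Demand $f$, weights $w$, bounds $\kappa$ and $r$, iteration count $T$\\
\>\textbf{Output}: The feasible flux $T^{-1}\sum_{j=1}^TU^j$\\
\rule{\linewidth}{0.5pt}\\
\>$S=0$,\quad $\eta=(2\kappa)^{-1}\sqrt{2(\log n)/T}$\\
\>\textbf{for} $j=1,\dots,T$\\
\>\>$W_e=-r\sinh(\eta S_e)\big/\sum_{e'}\tr\cosh(\eta S_{e'})$\qquad for $e\in E$\\
\>\>$U^j=W+R_w(f-\partial W)$\\
\>\>$S=S+\Pi^*\operatorname{sign}(U^j)$\\
\>\textbf{end}\\
\rule{\linewidth}{0.8pt}
\end{tabbing}

The functions $\sinh$, $\cosh$, and $\operatorname{sign}$ are matrix functions,
applied on each link in parallel. Each iteration solves the Poisson equation
\eqref{poisson} twice, always with the same operator.

\begin{theorem}\label{thm:alg}
Given $w$ and $\kappa\ge\kappa(R_w)$, this method with restarts finds a
feasible flux of cost at most $(1+\varepsilon)M(f)$ in
$O(\kappa^2(\varepsilon^{-2}+\log(2\kappa))\log n)$ iterations. For the weights
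of Theorem~\ref{thm:upper}, one can take $\kappa^2=O(k(\log D)^6)$.
\end{theorem}

\begin{proof}
Parametrize the ball of radius $r$ by $W=r(Z^+-Z^-)$, where $(Z^+,Z^-)$ is a
block-diagonal density matrix of size $n$. The method is mirror descent with
the von Neumann entropy in this variable. For subgradients of operator norm at
most $G$, the average of $T$ iterates has error $O(G\sqrt{(\log n)/T})$
\cite[Chapter~4]{Bub}. Here $G=2\kappa r$, so the output has cost $r'$ with
\[
M(f)\le r'\le M(f)+C\kappa r\sqrt{(\log n)/T}.
\]
Start from $r=\|R_wf\|\le\kappa M(f)$. A run with $T=O(\kappa^2\log n)$ gives
$r'\le M(f)+r/2$, and we restart with radius $r'$. After $O(\log(2\kappa))$
runs we have $r\le3M(f)$. One more run with
$T=O(\kappa^2\varepsilon^{-2}\log n)$ gives the stated accuracy.
\end{proof}

\section{Conclusions}
Vector and matrix-OMT have the same duality theory, but different geometry.
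With $\ell^1$ norms, a linear solver for vector-OMT loses only a logarithm.
With nuclear norms, the worst-case loss for matrix-OMT is $\sqrt k$ up to
logarithms, both for linear routings and for embeddings into the trace class.
A single weighted Poisson equation attains it.

Three questions remain. First, we do not expect the power $(\log D)^3$ to be
optimal, and at one pixel the true order may be exactly $\sqrt k$. Second, our
weights come from a fixed-point theorem. We have not bounded the cost of
finding them or of solving the Poisson equation, so Theorem~\ref{thm:alg}
counts iterations only. Third, at one pixel with $\ell=2$, the worst routing
ratio has exponent between $1/4$ and $1/2$. We conjecture that it is $1/4$.

\end{document}
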